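\documentclass[review]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage{enumitem}
\setlist[enumerate,1]{label=(\alph*),noitemsep}
\usepackage[ruled,noend,linesnumbered]{algorithm2e}
\DontPrintSemicolon
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Sub}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Oh}{\mathcal{O}}
\DeclareMathOperator{\cl}{cl}
\biboptions{authoryear}

\begin{document}

\begin{frontmatter}
\title{Multi-parametric matroids -- Tight bounds for small rank and a faster algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

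\begin{abstract}
We study minimum weight bases of a matroid with $m$ elements and rank $k$ whose weights are affine functions of a fixed number $p\geq2$ of parameters.
The best known general bound on the size of a solution is $\Oh(m^{2p})$, and the algorithm of Hausbrandt and Ruzika takes the time of $\Oh(m^{2p})$ independence tests.
We prove that the worst-case size is $\Theta(m^pk^{p/3})$ for $p\leq k\leq m^{c_p}$, where $c_p>0$ is a constant.
In this range, the one-parametric theorem of Dey and Eppstein thus extends to any number of parameters.
For unrestricted rank, we prove the bound $\Oh(m^{2p-1}k^{1/3})$ for all matroids and $\Oh(m^pk^p)$ for representable ones.
A deterministic algorithm attains each of these bounds up to a logarithmic factor and the cost of an independence test.
It never performs more than $\Oh(m^{p+1}\log m)$ tests.
As an application, we obtain a faster weight set decomposition for multi-objective spanning trees.
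\end{abstract}
\end{frontmatter}

\section{Introduction}
Matroids are the independence systems on which the greedy algorithm always finds a basis of minimum weight, cf.\ \citet{oxley2011}.
If the weights are affine functions of $p$ parameters, the parameter space decomposes into convex regions, each with one basis that is optimal throughout.
The multi-parametric matroid problem asks for these regions and bases.
One wants to know how many regions there can be and how fast they can be found.
Below, $m$ is the number of elements, $k$ is the rank, and $f(m)$ is the time for one independence test.

For one parameter, the first question is settled.
Improving on \citet{gusfield1980}, \citet{dey1998} showed that there are $\Oh(mk^{1/3})$ regions, and \citet{eppstein1998} constructed matroids with this many.
For spanning trees, see \citet{fernandez1996,agarwal1998,eppstein2023}, and for a survey, see \citet{nemesch2025}.

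For $p\geq2$, the known general results use the arrangement of the $\binom m2$ hyperplanes on which two weights agree.
It yields $\Oh(m^{2p})$ regions, cf.\ \citet{onn2003,seipp2013}.
The main theorem of \citet[Theorem~3.6]{hausbrandt2025} solves the problem in time $\Oh(m^{2p}f(m))$ by traversing this arrangement with one independence test per cell.
The recent framework of \citet{michini2026} also arrives at $\Oh(m^{2p})$ regions for matroids.
As discussed there, better bounds are available for uniform matroids and for small integer coefficients.

We show that, up to a polynomial in the rank, the correct order is $m^p$.
For every matroid, the number of regions is
\[
\Oh\bigl(m^pk^{p/3}+m^{p-1/(p+2)}k^{\Oh(1)}\bigr).
\]
The first term is best possible.
Hence the worst case is $\Theta(m^pk^{p/3})$ for $p\leq k\leq m^{c_p}$, with a small explicit constant $c_p>0$.
For all ranks, we also prove the bound $\Oh(m^{2p-1}k^{1/3})$, which follows quickly from Dey's theorem, and the bound $\Oh(m^pk^p)$ for matroids representable over a field.
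When $k$ is close to $m/2$, a gap between $m^{4p/3}$ and $m^{2p-2/3}$ remains.

We then solve the problem without building the arrangement.
If $\Phi$ is the smallest of the above bounds, our algorithm runs in time
\[
\Oh\bigl(\Phi\log m+\min\{\Phi,m^{p+1}\}\,f(m)\log m\bigr).
\]
This improves on \citet{hausbrandt2025} by a power of $m$ for every rank.
For $p\leq k\leq m^{c_p}$, it is worst-case optimal up to the factor $f(m)\log m$.
For spanning trees in dense graphs on $n$ nodes, the time drops from $\Oh(n^{4p}\log n)$ to $\Oh(n^{3p}\log^2n)$.

Section~\ref{sec:prelim} collects notation and the results we quote.
The bounds on the size of a solution are proved in Section~\ref{sec:size}, and the algorithm is developed in Section~\ref{sec:alg}.
Section~\ref{sec:wsd} treats the weight set decomposition.

\section{Preliminaries}\label{sec:prelim}
The number $p\geq2$ is fixed, and hidden constants may depend on it.
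Arithmetic operations have unit cost.

\textbf{Matroids.}
Let $\M$ be a matroid of rank $k\geq1$ on a ground set $E$ with $m$ elements.
We write $\cl$ for its closure operator, $\M/A$ for contraction, $\M|A$ for restriction, and $A+e$ and $A-e$ for adding and removing an element.
The \emph{base polytope} $P(\M)\subseteq\R^E$ is the convex hull of the incidence vectors of the bases.
A vector is orthogonal to its affine hull if and only if it is constant on each connected component of $\M$, cf.\ \citet{feichtner2005}.
To treat two cases at once, we put $\beta\coloneqq2p(2p+2)+2$ and
\[
\kappa\coloneqq
\begin{cases}
k&\text{if $\M$ is representable over some field,}\\
\min\{m,k^\beta\}&\text{otherwise.}
\end{cases}
\]
In both cases, $k\leq\kappa\leq m$.

\textbf{Multi-parametric matroids.}
The weight of $e\in E$ at $\lambda\in\R^p$ is $w(e,\lambda)=a_e+\langle b_e,\lambda\rangle$ with $a_e\in\R$ and $b_e\in\R^p$.
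The \emph{optimal value function} $w(\lambda)$ is the minimum of $\sum_{e\in B}w(e,\lambda)$ over all bases $B$.
A \emph{region} is a maximal $p$-dimensional polyhedron on which this concave function is affine.

\begin{problem}[$p$-Parametric matroid problem]\label{prob}
Compute all regions and, for each of them, a basis that has minimum weight on the whole region.
\end{problem}

A solution on $\R^p$ is also a solution on every smaller parameter set.
Like \citet{hausbrandt2025}, we remove degeneracies by perturbing the weights.
We ask for somewhat more than they do.

\begin{assumption}[General position]\label{ass}\leavevmode
\begin{enumerate}
\item For every forest with node set $E$ and $t$ edges, the equations $w(e,\lambda)=w(g,\lambda)$ for its edges $\{e,g\}$ define an affine subspace of dimension $p-t$ if $t\leq p$, and the empty set if $t>p$.
\item For $0\leq q\leq p$, the $q$-parametric instance obtained by setting $\lambda_{q+1}=\dots=\lambda_p=0$ satisfies (a). If $q\geq1$, distinct zero-dimensional subspaces of this instance have distinct coordinates $\lambda_q$.
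\end{enumerate}
\end{assumption}

Generic coefficients satisfy (a), and a generic affine change of coordinates then gives (b).
So both can be achieved by an arbitrarily small perturbation.
Part (b) is used only by the algorithm.

\begin{lemma}\label{lem:perturb}
A sufficiently small perturbation does not decrease the number of regions.
Moreover, a solution of the perturbed instance contains an optimal basis of the original instance for every $\lambda$.
\end{lemma}
\begin{proof}
Choose an interior point in each original region.
The bases that are optimal at this point are those whose weight function equals $w$ on the region.
So these sets of bases are pairwise disjoint.
A small perturbation creates no new optimal basis at any of the finitely many chosen points.
Hence a solution of the perturbed instance contains a basis from each of the sets.
\end{proof}

\textbf{The subdivision of the parameter space.}
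For $z\in\R$, let
\[
A(\lambda,z)\coloneqq\{e\colon w(e,\lambda)<z\}
\quad\text{and}\quad
T(\lambda,z)\coloneqq\{e\colon w(e,\lambda)=z\}.
\]
We call a set \emph{tied} at $\lambda$ if its elements have equal weights there.
By the greedy algorithm, the minimum weight bases at $\lambda$ are the bases of
\begin{equation}\label{eq:Ml}
\M_\lambda\coloneqq\bigoplus_z\bigl(\M/A(\lambda,z)\bigr)\big|\,T(\lambda,z),
\end{equation}
cf.\ \citet{ardila2006}.

\begin{definition}[Cells and blocks]
A \emph{cell} is a maximal set of parameter vectors with the same matroid $\M_\lambda$.
Its \emph{blocks} are the connected components of $\M_\lambda$ with at least two elements.
Cells of dimension zero and one are \emph{vertices} and \emph{edges}.
We denote the set of all cells by $\Sub$ and their number by $N$.
\end{definition}

The cells are the preimages of the relatively open normal cones of $P(\M)$ under the map $\lambda\mapsto(w(e,\lambda))_{e\in E}$.
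Their closures therefore form a polyhedral complex, whose full-dimensional members are the regions.

\begin{lemma}\label{lem:structure}
Under Assumption~\ref{ass}(a), the following holds.
\begin{enumerate}
\item A cell with blocks $G_1,\dots,G_j$ is relatively open in the subspace on which every $G_i$ is tied. Its dimension is $p-\sum_i(|G_i|-1)$.
\item Near a vertex $v$ with blocks $G_1,\dots,G_j$, the subdivision $\Sub$ is affinely isomorphic to the product of the normal fans of the polytopes $P(\M_v|G_i)$, taken in $\R^{G_i}/\R\mathbf1$. In particular, $v$ is incident to $\Oh(1)$ cells.
\item If $\Sub$ has $V$ vertices, then $N=\Oh(V+1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The normal cone of the face $P(\M_\lambda)$ spans the space of vectors that are constant on each block.
This gives (a).

For small $u$, the bases of $\M_{v+u}$ are the bases $B$ of $\M_v$ that minimize $\sum_{e\in B}\langle b_e,u\rangle$.
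By general position, $u\mapsto(\langle b_e,u\rangle)_e$ is an isomorphism from $\R^p$ to $\bigoplus_i\R^{G_i}/\R\mathbf1$.
The blocks contain at most $2p$ elements in total, so (b) follows.

If $\dim P(\M)<p$, then $P(\M)$ has $\Oh(1)$ faces and (c) is clear.
Let $\dim P(\M)\geq p$, and suppose that a closed cell contains a line with direction $u\neq0$.
Then $w$ is affine on this line and bounds the weight of every basis from below, so all bases have the same slope along it.
Thus $\langle b_e,u\rangle$ is constant on each component of $\M$.
This contradicts general position for a forest with $p$ edges inside the components.
Hence every closed cell has a vertex, and (b) implies (c).
\end{proof}

\textbf{Tools from discrete geometry.}
We use three known theorems.

\begin{theorem}[\citet{dey1998,eppstein1998}]\label{thm:dey}
For one parameter, the optimal value function of a matroid with $m$ elements and rank at most $k$ has $\Oh(mk^{1/3})$ breakpoints.
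For $1\leq k\leq m/2$, there are instances of rank $k$ with $\Omega(mk^{1/3})$ breakpoints.
\end{theorem}

\begin{theorem}[\citet{alon2005}]\label{thm:ramsey}
Any two finite multisets $U,W$ of vectors in $\R^d$ have submultisets $U',W'$ with $|U'|\geq2^{-d-1}|U|$ and $|W'|\geq2^{-d-1}|W|$ such that the inner products between $U'$ and $W'$ are either all negative or all non-negative.
\end{theorem}

\begin{theorem}[\citet{matousek1992}]\label{thm:partition}
Fix $d\geq2$ and $\delta>0$.
Given $m$ points in $\R^d$ and $2\leq s<m$, one can compute in time $\Oh(m^{1+\delta})$ a partition into classes of between $s$ and $2s$ points, together with a relatively open simplex containing each class, such that every hyperplane meets only $\Oh((m/s)^{1-1/d})$ of the simplices that it does not contain.
\end{theorem}

\section{The size of a solution}\label{sec:size}
We count the vertices of $\Sub$ in two steps.
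The first step shows that all but $\Oh(m^{p-1}\kappa^p)$ vertices have $p$ blocks of size two.
The second step counts the latter vertices by induction on the number of parameters, at the price of a factor $mk^{1/3}$ per parameter.
All lemmas in this section suppose Assumption~\ref{ass}(a).
They remain valid, with the same $\kappa$, for fewer than $p$ parameters.

\textbf{Counting by rank.}
For representable matroids, the next lemma uses the tensor argument behind the skew set-pair inequality, cf.\ \citet{lovasz1977,frankl1982}.
For other matroids, it uses the Ramsey-type argument of \citet{alon2005}.

\begin{lemma}\label{lem:skew}
Let $1\leq s,d\leq2p$.
For $1\leq l\leq s$ and $e\in E$, let $h_{l,e}$ be an affine function on $\R^d$, and put $A_l(y)\coloneqq\{e\colon h_{l,e}(y)>0\}$.
Suppose that points $y_1,\dots,y_n\in\R^d$ and elements $e_{a,l}\in E$ satisfy the following conditions.
\begin{enumerate}
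\item For all $a$ and $l$, we have $e_{a,l}\notin\cl(A_l(y_a))$.
\item For all $a<b$, there is an $l$ with $e_{a,l}\in A_l(y_b)$.
\end{enumerate}
Then $n\leq\kappa^s$.
\end{lemma}
\begin{proof}
First, let $\M$ be represented by vectors $x_e\in\mathbb F^k$.
By (a), there is a linear form $\varphi_{b,l}$ that vanishes on the vectors of $A_l(y_b)$ but not on $x_{e_{b,l}}$.
Consider the $n\times n$ matrix with entry $\prod_l\varphi_{b,l}(x_{e_{a,l}})$ in position $(a,b)$.
Its diagonal entries are non-zero, and it is triangular by (b).
It factors through $(\mathbb F^k)^{\otimes s}$, so $n\leq k^s$.

Now let $\M$ be arbitrary.
By (a) and (b), the tuples $(e_{a,1},\dots,e_{a,s})$ are distinct, so $n\leq m^s$.
It remains to prove $n\leq k^{\beta s}$.
Say that a pair $a<b$ has \emph{color} $l$ if $e_{a,l}\in A_l(y_b)$.
Every pair has at least one color.
For $\emptyset\neq Z\subseteq\{1,\dots,n\}$, let $\omega_l(Z)$ be the largest size of a subset of $Z$ in which all pairs have color $l$.
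In such a subset, no $e_{b,l}$ lies in the closure of its predecessors $e_{a,l}$, by (a).
Hence $\omega_l(Z)\leq k$.

We show by induction that $\pi(Z)\coloneqq\prod_l\omega_l(Z)$ is at least $|Z|^{1/\beta}$.
This is clear for $|Z|=1$.
Otherwise, split $Z$ into a lower part and an upper part of at least $|Z|/4$ indices each.
For $l=1,\dots,s$ in turn, shrink both parts by Theorem~\ref{thm:ramsey} in $\R^{d+1}$.
Here, a lower index $a$ stands for the coefficient vector of $-h_{l,e_{a,l}}$, and an upper index $b$ for $(1,y_b)$.
We obtain sets $X$ and $Y$, each of size at least $2^{-s(d+2)-2}|Z|\geq2^{-\beta}|Z|$, such that all pairs in $X\times Y$ have the same colors.
Let $l$ be one of them.
Then $\omega_l(Z)\geq\omega_l(X)+\omega_l(Y)$, and all other factors of $\pi$ are monotone under inclusion.
Therefore,
\[
\pi(Z)\geq\pi(X)+\pi(Y)\geq2\,(2^{-\beta}|Z|)^{1/\beta}=|Z|^{1/\beta}.
\]
For $Z=\{1,\dots,n\}$, this gives $n^{1/\beta}\leq k^s$.
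\end{proof}

\begin{definition}[Admissible tuple]
Let $G_1,\dots,G_j\subseteq E$ be disjoint sets of size at least two with $\sum_i(|G_i|-1)=p$.
Let $\lambda$ be the unique point at which all of them are tied, and let $z_i$ be the common weight of $G_i$ there.
The tuple $(G_1,\dots,G_j)$ is \emph{admissible} if $G_i\cap\cl(A(\lambda,z_i))=\emptyset$ for all $i$.
For $j=1$, we speak of an \emph{admissible set}.
\end{definition}

By \eqref{eq:Ml}, the blocks of a vertex form an admissible tuple.
We count such tuples by fixing at most half of their elements, after which they become local optima of a linear function.
This follows the approach to the upper bound theorem of \citet{clarkson1993}, see also \citet{alon1985}.

\begin{lemma}\label{lem:admissible}
Let $1\leq j\leq p$ and $d=p+j$.
There are $\Oh(m^{\lfloor d/2\rfloor}\kappa^{\lceil d/2\rceil})$ admissible $j$-tuples.
\end{lemma}
\begin{proof}
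Represent a tuple by the point $y=(\lambda,z_1,\dots,z_j)\in\R^d$.
General position gives $G_i=T(\lambda,z_i)$, so different tuples have different points.
Let $h_{i,e}(y)\coloneqq z_i-w(e,\lambda)$.
The point of a tuple is the only common zero of the $d$ functions $h_{i,e}$ with $e\in G_i$.
Their gradients are therefore a basis of $\R^d$.

Choose $c\in\R^d$ generically.
Then the values $\langle c,y\rangle$ of the tuples are distinct, and for every tuple all coefficients in
\[
c=\sum_{i=1}^j\sum_{e\in G_i}\alpha_{i,e}\nabla h_{i,e}
\]
are non-zero.
For $c$ or for $-c$, at most $\lfloor d/2\rfloor$ coefficients are negative.
By symmetry, we count the tuples for which this holds for $c$.

Fix the sizes $|G_i|$ and the set $S$ of pairs $(i,e)$ with $\alpha_{i,e}<0$.
For $|S|=t$, there are $\Oh(m^t)$ choices.
Let $y_1,\dots,y_n$ be the points of the tuples with these data, sorted by increasing $\langle c,y\rangle$.
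For $a<b$, expanding $c$ with respect to the $a$-th tuple gives
\[
0<\langle c,y_b-y_a\rangle=\sum_{i=1}^j\sum_{e\in G_i}\alpha_{i,e}\,h_{i,e}(y_b).
\]
The terms with $(i,e)\in S$ vanish, since these pairs also belong to the $b$-th tuple.
So one of the other $d-t$ pairs of the $a$-th tuple has $h_{i,e}(y_b)>0$.
List these $d-t$ pairs by non-decreasing $i$.
The resulting sequence of indices $i$ is the same for all $n$ tuples.
Hence Lemma~\ref{lem:skew} applies with $s=d-t$, where admissibility provides condition (a).
We get $n\leq\kappa^{d-t}$.
Since $\kappa\leq m$, summing $m^t\kappa^{d-t}$ over $t\leq\lfloor d/2\rfloor$ proves the claim.
\end{proof}

We call a vertex a \emph{crossing} if it has $p$ blocks.
These blocks are pairs, and near a crossing, $\Sub$ is an arrangement of $p$ hyperplanes.
All other vertices have $d\leq2p-1$ in Lemma~\ref{lem:admissible}.

\begin{corollary}\label{cor:count}
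There are $\Oh(m^p\kappa^p)$ crossings and $\Oh(m^{p-1}\kappa^p)$ other vertices.
\end{corollary}

\textbf{Counting along strands.}
For $1\leq q\leq p$, let $X_q$ be the largest number of crossings of $\M$ over all $q$-parametric weights that satisfy Assumption~\ref{ass}(a).
Theorem~\ref{thm:dey} gives $X_1=\Oh(mk^{1/3})$.

Let $\tau$ be a set of $p-1$ disjoint pairs of elements, and let $U_\tau$ be the set of points at which each of these pairs is a block.
This set lies on a line.
It consists of the edges whose set of blocks is $\tau$ and of the crossings whose blocks include $\tau$.
By Lemma~\ref{lem:structure}, it is open in its line.

\begin{definition}[Strand]
A \emph{strand} is a connected component of some set $U_\tau$.
In each strand, we choose a compact segment of positive length that has all crossings of the strand in its relative interior.
The family of these segments is denoted by $\Sigma$.
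An affine function \emph{cuts} a segment if it is positive at one endpoint and negative at the other.
\end{definition}

\begin{lemma}\label{lem:strands}
An affine function cuts at most $X_{p-1}$ segments of $\Sigma$.
Moreover, $|\Sigma|=\Oh(m^{p-1}\kappa^p)$.
\end{lemma}
\begin{proof}
Let $H$ be a hyperplane that is transversal to all subspaces in Assumption~\ref{ass}(a); in particular, it avoids the zero-dimensional ones.
The weights restricted to $H$ form a $(p-1)$-parametric instance that satisfies Assumption~\ref{ass}(a).
At a point of $H\cap U_\tau$, the set of blocks is exactly $\tau$.
So the point is a crossing of the restricted instance and lies on only one strand.
Hence $H$ meets at most $X_{p-1}$ strands.
An affine function that cuts some segments still cuts them after a small generic perturbation, and its zero set is then such a hyperplane.
This proves the first claim.

An endpoint $v$ of a strand in $U_\tau$ is a vertex outside $U_\tau$ that is incident to an edge with blocks $\tau$.
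It is not a crossing, because the blocks of an edge at a crossing are blocks of that crossing.
Each vertex is an endpoint of $\Oh(1)$ strands.
By Corollary~\ref{cor:count}, there are $\Oh(m^{p-1}\kappa^p)$ strands with an endpoint.
The remaining strands are entire lines and thus meet $H$.
Their number is at most $X_{p-1}=\Oh(m^{p-1}\kappa^{p-1})$.
\end{proof}

A crossing on a segment $\sigma\in\Sigma$ with $\sigma\subseteq U_\tau$ has exactly one block outside $\tau$.
Let $E_\sigma\subseteq E$ be the union of these blocks.
The labels in the next lemma are the concave chains of the one-parametric theory, cf.\ \citet{eppstein1998}.

\begin{lemma}\label{lem:labels}
Let $\sigma\in\Sigma$.
\begin{enumerate}
\item There are $\Oh(|E_\sigma|k^{1/3})$ crossings on $\sigma$.
\item The elements of $E_\sigma$ can be labeled with $1,\dots,k$ such that $w(e,\cdot)-w(g,\cdot)$ cuts $\sigma$ whenever $e\neq g$ have the same label.
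\end{enumerate}
\end{lemma}
\begin{proof}
Let $\sigma\subseteq U_\tau$, and fix one element in each pair of $\tau$.
At each point $\lambda\in\sigma$ that is not a crossing, exactly one optimal basis $B(\lambda)$ contains the fixed elements.
As $\lambda$ moves along $\sigma$, this basis changes only at crossings, where the two elements of the additional block are swapped.
In particular, $B_0\coloneqq B(\lambda)\setminus E_\sigma$ is constant, and $B(\lambda)\cap E_\sigma$ is an optimal basis of the minor $(\M/B_0)|E_\sigma$.
Every crossing is a breakpoint of the optimal value function of this minor along $\sigma$.
Theorem~\ref{thm:dey} gives (a).

For (b), label the elements of the first basis with $1,\dots,k$, and let each entering element inherit the label of the leaving one.
At a swap, both elements have the same weight, and the entering one has the smaller slope along $\sigma$.
Hence the weight of the current holder of a label is a concave function, whose pieces have distinct slopes.
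If $e\neq g$ both hold this label at some time, then $w(e,\cdot)-w(g,\cdot)$ is negative inside the piece of $e$ and positive inside the piece of $g$.
So it cuts $\sigma$.
Finally, assign to each $e\in E_\sigma$ one of the labels it holds.
\end{proof}

The following lemma is the core of the proof.
Segments that share many elements are cut by a common function, whereas most tuples from a large family of segments are not.
We combine the two facts by double counting in the manner of \citet{kovari1954}.
The count of cut tuples uses the small-basis argument familiar from low-dimensional linear programming, cf.\ \citet{clarkson1995}.

\begin{lemma}\label{lem:incidence}
We have
\[
\sum_{\sigma\in\Sigma}|E_\sigma|=\Oh\bigl(mX_{p-1}+k\,m^{1-1/(p+2)}\,|\Sigma|\bigr).
\]
\end{lemma}
\begin{proof}
Put $r\coloneqq p+2$.
Call a tuple $(\sigma_1,\dots,\sigma_r)\in\Sigma^r$ \emph{aligned} if some affine function cuts all its segments.

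Suppose that $E_{\sigma_1}\cap\dots\cap E_{\sigma_r}$ has more than $k^r$ elements.
Then two of them, $e$ and $g$, have the same label on each $\sigma_i$.
By Lemma~\ref{lem:labels}(b), the function $w(e,\cdot)-w(g,\cdot)$ cuts every $\sigma_i$.
Consequently,
\begin{equation}\label{eq:common}
|E_{\sigma_1}\cap\dots\cap E_{\sigma_r}|\leq k^r
\quad\text{for every tuple that is not aligned.}
\end{equation}

Next, we count the aligned tuples in a subfamily of $n$ segments.
The endpoints $x_i^-,x_i^+$ of the segments of an aligned tuple can be named such that the system
\[
h(x_i^-)\leq-1,\qquad h(x_i^+)\geq1\qquad(i=1,\dots,r)
\]
is satisfied by an affine function $h$.
Identify affine functions with vectors in $\R^{p+1}$, and let $h^*$ be the solution of least Euclidean norm.
By the optimality conditions and Carath\'eodory's theorem for cones, $h^*$ is also the least-norm solution of a subsystem of at most $p+1=r-1$ inequalities.
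So, for some $i$, the function $h^*$ is determined by the segments other than $\sigma_i$ and the names of their endpoints.
It cuts $\sigma_i$, which leaves at most $X_{p-1}$ choices for $\sigma_i$ by Lemma~\ref{lem:strands}.
Hence there are at most $r\,2^{r-1}n^{r-1}X_{p-1}$ aligned tuples.
If $n\geq D\coloneqq r\,2^rX_{p-1}$, these are at most half of all $n^r$ tuples.

Let $n_e$ be the number of segments $\sigma$ with $e\in E_\sigma$, and let $F\coloneqq\{e\colon n_e\geq D\}$.
We count the pairs consisting of an element $e\in F$ and a non-aligned tuple with $e\in E_{\sigma_1}\cap\dots\cap E_{\sigma_r}$.
The previous paragraph and \eqref{eq:common} give
\[
\tfrac12\sum_{e\in F}n_e^r\leq k^r|\Sigma|^r.
\]
By H\"older's inequality, $\sum_{e\in F}n_e\leq2k\,m^{1-1/r}|\Sigma|$.
The elements outside $F$ contribute at most $mD$ to $\sum_en_e=\sum_\sigma|E_\sigma|$.
\end{proof}

We can now bound the size of a solution.
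Define
\begin{equation}\label{eq:Phi}
\Phi\coloneqq\min\Bigl\{m^pk^{p/3}+m^{p-\frac1{p+2}}k^{4/3}\kappa^p,\;\;m^p\kappa^p,\;\;m^{2p-1}k^{1/3}\Bigr\}.
\end{equation}

\begin{theorem}\label{thm:size}
Every instance of the $p$-parametric matroid problem has $\Oh(\Phi)$ regions.
Under Assumption~\ref{ass}(a), the number $N$ of all cells is also $\Oh(\Phi)$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:perturb} and~\ref{lem:structure}(c), it suffices to count vertices in general position.
The bound $m^{p-1}\kappa^p$ from Corollary~\ref{cor:count} is at most each entry of \eqref{eq:Phi}, so only the crossings remain.
The same corollary bounds them by the second entry.
Every crossing is a breakpoint of $w$ along one of the $\Oh(m^{2p-2})$ lines on which $p-1$ disjoint pairs are tied.
Theorem~\ref{thm:dey} thus gives the third entry.

Every crossing also lies on a segment of $\Sigma$.
Lemmas~\ref{lem:strands}, \ref{lem:labels}(a) and~\ref{lem:incidence}, applied with $q$ parameters, yield
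\[
X_q=\Oh\bigl(mk^{1/3}X_{q-1}+m^{q-\frac1{q+2}}k^{4/3}\kappa^q\bigr)\qquad(2\leq q\leq p).
\]
Starting from $X_1=\Oh(mk^{1/3})$, we obtain
\[
X_p=\Oh\Bigl(m^pk^{p/3}+\sum_{q=2}^p(mk^{1/3})^{p-q}\,m^{q-\frac1{q+2}}k^{4/3}\kappa^q\Bigr).
\]
Since $k^{1/3}\leq\kappa$, the term with $q=p$ is the largest in the sum.
This gives the first entry.
\end{proof}

\begin{corollary}\label{cor:tight}
Let $c_p\coloneqq1/((p+2)(\beta p+1))$ and $p\leq k\leq m^{c_p}$.
The largest number of regions of a $p$-parametric matroid with $m$ elements and rank $k$ is $\Theta(m^pk^{p/3})$.
For representable matroids, the upper bound holds for all $k\leq m^{3/(2(p+2)^2)}$.
\end{corollary}
\begin{proof}
In both ranges, $k^{(4-p)/3}\kappa^p\leq m^{1/(p+2)}$, so $\Phi\leq2m^pk^{p/3}$.

The lower bound is immediate from Eppstein's construction and holds for all $p\leq k\leq m/2$.
Take the direct sum of $p$ instances from Theorem~\ref{thm:dey}, each of rank $\lfloor k/p\rfloor$ and with $\Theta(m)$ elements, and adjust size and rank by loops and coloops.
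Let the weights in the $i$-th summand depend only on $\lambda_i$.
The regions are then the products of the regions of the summands.
\end{proof}

\section{Algorithms}\label{sec:alg}
In this section, both parts of Assumption~\ref{ass} are in force.
For other inputs, we solve a perturbed instance, cf.\ Lemma~\ref{lem:perturb}.
Let $\Sub_q$ be the subdivision of the instance with $\lambda_{q+1}=\dots=\lambda_p=0$.
We build $\Sub_0,\Sub_1,\dots,\Sub_p=\Sub$ in this order.
Each round first finds the vertices with a single block.
A sweep then recovers everything else without any independence test.
We describe the last round and call $\lambda_p$ the \emph{height} of $\lambda$.
The other rounds are the same with $q\geq1$ in place of $p$.
Put
\[
L\coloneqq\min\bigl\{m^p,\;m^{\lceil p/2\rceil}\kappa^{\lfloor p/2\rfloor+1}\bigr\}
\quad\text{and}\quad
\mu\coloneqq\min\bigl\{m,\;k\,m^{1-1/(p+2)}\bigr\}.
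\]

\textbf{Vertices with a single block.}
By \eqref{eq:Ml}, these vertices correspond to the admissible sets $G=T(\lambda,z)$ whose \emph{minor} $(\M/A(\lambda,z))|G$ is connected.
A set $S$ of $p$ elements is tied along a line.
By general position, this line can be parametrized by the height $t$.
We write $\lambda(t)$ for its points, $z(t)$ for the common weight of $S$, and $A(t)\coloneqq A(\lambda(t),z(t))$.
To \emph{scan} $S$ means to list all admissible sets $S+g$ together with their minors.
The next proof borrows the ideas of sparsification \citep{fernandez1996} and of offline updates \citep{eppstein1994}.

\begin{lemma}\label{lem:scan}
After $\Oh(m^{3/2}+mf(m))$ preprocessing time, any set $S$ of $p$ elements can be scanned with $\Oh(\mu\log m)$ independence tests and further operations.
\end{lemma}
\begin{proof}
For $g\notin S$, the affine function $w(g,\lambda(t))-z(t)$ has a unique zero $t_g$, and these zeros are distinct.
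Let $E^+$ contain the elements that lie in $A(t)$ for $t>t_g$, and let $E^-$ contain those that do so for $t<t_g$.
Let $J$ be the union of the greedy basis of $E^+$ in increasing order of $t_g$ and the greedy basis of $E^-$ in decreasing order of $t_g$.
Then $|J|\leq2k$, and $J\cap A(t)$ spans $A(t)$ for every $t$.
If $g\notin J$, then $g\in\cl(A(t_g))$ and $S+g$ is not admissible.

Suppose that $J$ is known.
Build a balanced binary tree whose leaves are the sorted values $t_g$ with $g\in J$.
For $e\in J$, the leaves $t$ with $e\in A(t)$ form an interval.
Split it into $\Oh(\log m)$ subtrees and store $e$ at their roots.
In a depth-first traversal, extend an independent set greedily by the elements stored at a node, and undo this when leaving the node.
At the leaf $t_g$, we then hold a basis of $A(t_g)$.
A constant number of further tests determines the minor on $S+g$, and the set is admissible if and only if this minor has no loop.
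The total cost is $\Oh(k\log m)$.

Computing $J$ directly costs $\Oh(m\log m)$, which settles the case $\mu=m$.
For the other case, put $\rho\coloneqq m^{1-1/(p+2)}$.
In the preprocessing, apply Theorem~\ref{thm:partition} to the points $(a_e,b_e)\in\R^{p+1}$ with $s=\lceil m^{1/(p+2)}\rceil$, and store a basis of $\M|C$ for each of the $\Oh(\rho)$ classes $C$.
Consider the hyperplanes
\[
H_t\coloneqq\{(a,b)\colon a+\langle b,\lambda(t)\rangle=z(t)\}
\quad\text{and}\quad
H_\infty\coloneqq\{(a,b)\colon\langle b,\lambda'\rangle=z'\},
\]
where $\lambda'$ and $z'$ are the constant derivatives.
Say that a hyperplane \emph{hits} a class if it meets its simplex.
Each of these hyperplanes contains at most $p+1$ of the points.
The classes it hits therefore contain $\Oh(s\,(m/s)^{p/(p+1)})=\Oh(\rho)$ elements, and they can be found in time $\Oh(\rho)$.

A class that is not hit by $H_\infty$ lies in $E^+$ or in $E^-$.
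Let $R$ be the union of the stored bases of these classes.
Run the two greedy algorithms on $R\cap E^+$ and $R\cap E^-$, and let $J_R$ be the set of the at most $2k$ selected elements.
Let $E'$ be the union of the classes hit by $H_\infty$ or by some $H_{t_g}$ with $g\in J_R$.

We claim that $J\subseteq E'$.
Let $C$ be a class outside $E'$, say $C\subseteq E^+$, and let $[t_1,t_2]$ be the smallest interval that contains all $t_e$ with $e\in C$.
For every $t$ in this interval, $H_t$ meets the convex hull of the points of $C$.
So no $g\in J_R$ has $t_g\in[t_1,t_2]$.
The stored basis of $C$ is therefore spanned by elements $g\in E^+$ with $t_g<t_1$.
These elements span all of $C$, so $C\cap J=\emptyset$, as claimed.

Hence the two greedy algorithms on $E'\cap E^+$ and $E'\cap E^-$ return $J$.
Since $|R|+|E'|=\Oh(k\rho)$, the total cost is $\Oh(k\rho\log m)$.
\end{proof}

The admissible sets of the previous round have $p$ elements, and we call them \emph{seeds}.
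For zero parameters, we take the singletons of the minimum weight basis at $\lambda=0$ as the admissible sets.
Our \emph{search} scans all seeds and all $p$-element subsets of every admissible set that it finds.
A dictionary ensures that no set is scanned twice.

\begin{lemma}\label{lem:search}
The search finds all admissible sets and performs $\Oh(L)$ scans.
\end{lemma}
\begin{proof}
There are at most $m^p$ sets to scan, and each scanned set is a seed or a subset of an admissible set.
Lemma~\ref{lem:admissible} with $j=1$ thus bounds the number of scans.

Let $G$ be admissible.
The height of its point is non-zero, and by symmetry we let it be positive.
By induction, all admissible sets of smaller positive height are found.
For $g\in G$, let $u_g$ be the preimage of the $g$-th unit vector under the isomorphism $u\mapsto(\langle b_e,u\rangle)_{e\in G}$ from $\R^p$ to $\R^G/\R\mathbf1$.
In direction $u_g$, the set $G-g$ stays tied and $g$ becomes heavier than its elements.
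The vectors $u_g$ sum to zero, and none of them is horizontal.
So some $u_g$ points downwards.

Follow the line of $S\coloneqq G-g$ in this direction.
At first, $A(t)$ does not change, so $S\cap\cl(A(t))=\emptyset$.
If this stays true down to height zero, then $S$ is a seed.
Otherwise, it first fails when some element $g'$ enters $A(t)$ and enlarges its closure.
At $t=t_{g'}$, the set $S+g'$ is then disjoint from $\cl(A(t))$.
So it is admissible and has smaller positive height.
In both cases, $S$ is scanned and $G$ is found.
\end{proof}

\textbf{The sweep.}
For each cell, we keep a record with its \emph{local matroid}, that is, the restriction of $\M_\lambda$ to the union of the blocks.
It has constant size.
A vertex or edge also has a \emph{table} with pointers to all cells that contain it in their closure.
The table is indexed by the corresponding faces of the base polytope of the local matroid.
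The following sweep adapts the shelling algorithm of \citet{seidel1986}, in which a few events are precomputed and all others are predicted locally.

\begin{lemma}\label{lem:sweep}
Given $\Sub_{p-1}$ and the single-block vertices of $\Sub_p$ with their local matroids, $\Sub_p$ can be computed in time $\Oh(N\log m)$ without independence tests.
\end{lemma}
\begin{proof}
The cells of $\Sub_{p-1}$ are the traces of the cells of $\Sub_p$ at height zero, and we reuse their records.
In particular, the vertices of $\Sub_{p-1}$ provide the edges through height zero and their tables.
We sweep a horizontal hyperplane upwards from there.
The downward sweep is symmetric.

An edge is \emph{current} if it meets the sweep hyperplane.
The blocks of an edge determine its line, which is not horizontal.
So the current edges can be kept in a dictionary with their blocks as keys.
A two-dimensional cell is bounded by at most two current edges.
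If there are two and their lines meet above the sweep hyperplane, we call the intersection point a \emph{candidate}.
A priority queue, ordered by height, holds all candidates and all single-block vertices above the sweep hyperplane.

Let $v$ be the next vertex.
We claim that it is the lowest point in the queue.
If $v$ has one block, it is in the queue.
Otherwise, consider the product of fans in Lemma~\ref{lem:structure}(b).
The rays of each factor positively span its space, so each factor contributes a downward edge at $v$.
These edges are current.
Any two of them from different factors bound a two-dimensional cell, so $v$ is a candidate.
Conversely, no current edge ends below $v$.
A candidate that is not higher than $v$ thus lies in the closures of two different edges and is a vertex.
By Assumption~\ref{ass}(b), it equals $v$.
The same argument shows that the queue is empty when no vertex is left.

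Next, we determine the local matroid of $v$.
It is given if $v$ has one block.
Otherwise, consider the edges that define the candidates located at $v$.
They are incident to $v$, so each of their blocks lies in a block of $v$.
Every block of $v$ occurs unchanged, with its matroid, in a downward edge that comes from another factor.
Hence the blocks of $v$ are the maximal blocks of these edges, and their matroids are known.

By Lemma~\ref{lem:structure}(b), we can now list the cells around $v$ in constant time.
We look up the downward edges in the dictionary.
If a cell at $v$ has one of these edges in its closure, its record is in the table of that edge.
Otherwise, $v$ is the lowest point of its closure, and we create a new record.
This yields the tables of $v$ and of the upward edges.
Finally, we replace the downward edges by the upward ones and update the candidates of the cells at $v$.
Each vertex causes $\Oh(1)$ dictionary and queue operations.
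\end{proof}

Every cell of dimension $p-1$ has a single block $\{e,g\}$.
It contributes the inequality between $w(e,\lambda)$ and $w(g,\lambda)$ to its two adjacent regions, whose bases differ by swapping $e$ and $g$.
So $\Sub$ describes the regions, and it describes their bases by swaps, starting from the basis at $\lambda=0$.
Writing every basis out in full would cost an additional $\Oh(k)$ per region.
Algorithm~\ref{alg} puts the steps together.

\begin{algorithm}[t]
\KwIn{A matroid $\M$ with $p$-parametric weights in general position.}
\KwOut{The subdivision $\Sub$ and a solution of Problem~\ref{prob}.}
Compute the minimum weight basis $B$ at $\lambda=0$\;
Let $\Sub_0$ consist of one cell, and let $\mathcal G_0\coloneqq\{\{e\}\colon e\in B\}$\;
\For{$q=1,\dots,p$}{
Search from the seeds $\mathcal G_{q-1}$ to obtain the family $\mathcal G_q$ of admissible sets for the first $q$ parameters\;
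Select the sets in $\mathcal G_q$ whose minor is connected\;
Sweep upwards and downwards from $\Sub_{q-1}$ to obtain $\Sub_q$\;
}
\Return $\Sub_p$ and $B$\;
\caption{A sweep algorithm for the $p$-parametric matroid problem.}
\label{alg}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Let $p\geq2$ and $Q\coloneqq L\mu$.
Under Assumption~\ref{ass}, Algorithm~\ref{alg} solves the $p$-parametric matroid problem with $\Oh(Q\log m)$ independence tests in time
\[
\Oh\bigl((N+Qf(m))\log m\bigr).
\]
Here, $N=\Oh(\Phi)$ and $Q\leq\min\{\Phi,m^{p+1}\}$.
In particular, the running time is
\begin{enumerate}
\item $\Oh(m^pk^{p/3}f(m)\log m)$ for every matroid with $k\leq m^{c_p}$,
\item $\Oh(m^pk^pf(m)\log m)$ for every representable matroid, and
\item $\Oh\bigl((m^{2p-1}k^{1/3}+m^{p+1}f(m))\log m\bigr)$ for every matroid.
\end{enumerate}
\end{theorem}
\begin{proof}
Correctness follows from Lemmas~\ref{lem:search} and~\ref{lem:sweep} by induction on the round.
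The quantities $L$, $\mu$ and $N$ do not decrease from round to round.
The preprocessing is dominated by $Qf(m)$, since $L\geq m$ and $\mu\geq m^{3/4}$.
Lemmas~\ref{lem:scan}--\ref{lem:sweep} therefore give the stated time and number of tests.

Clearly, $Q\leq m^{p+1}\leq m^{2p-1}$.
For $p\geq2$, we also have $L\leq m^{p-1}\kappa^p$.
The two entries of $\mu$ then give $Q\leq m^p\kappa^p$ and $Q\leq m^{p-1/(p+2)}k\kappa^p$.
Hence $Q\leq\Phi$.
Theorem~\ref{thm:size} and the proof of Corollary~\ref{cor:tight} give the remaining claims.
\end{proof}

The algorithm accesses $\M$ only through independence tests, so (b) does not require a representation to be known.
For $k\geq p$, the time in (a) exceeds the worst-case number of regions only by the factor $\Oh(f(m)\log m)$.
A similar statement holds for large rank.
If $k\leq m/2$ and $k^{p/3}=\Omega(m)$, the direct sums in Corollary~\ref{cor:tight} have $\Omega(m^{p+1})$ regions.
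The running time is then within the same factor of the worst-case size of $\Sub$, although we do not know this size.

\begin{corollary}\label{cor:mst}
On a connected graph with $n$ nodes, $m$ edges and weights in general position, the $p$-parametric minimum spanning tree problem can be solved in time $\Oh(\min\{m^pn^p,\,m^{2p-1}n^{1/3}\}\log^2m)$.
\end{corollary}
\begin{proof}
Graphic matroids are representable, so $\kappa=k=n-1$.
All tests of the algorithm can be carried out by adding single edges to a forest and undoing additions in reverse order.
A union-find structure with union by size does this in time $\Oh(\log n)$ per operation.
\end{proof}

\section{Application: Weight set decomposition}\label{sec:wsd}
Let each element have a cost vector $c_e\in\R^{p+1}$, and let $c(B)\coloneqq\sum_{e\in B}c_e$.
The \emph{weight set} consists of the positive vectors in $\R^{p+1}$ whose entries sum to one.
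A point $c(B)$ is \emph{extreme supported} if, for some vector in the weight set, it is the unique image that minimizes the weighted sum.
The \emph{weight set decomposition} assigns to each such point the vectors for which it is optimal.
For $p+1$ objectives, \citet{hausbrandt2025} compute it in time $\Oh(m^{2p}f(m))$, and in time $\Oh(m^{2p}\log n)$ for spanning trees.
The case of two objectives is treated by \citet{bachtler2026}.
We use the weights
\[
w(e,\lambda)\coloneqq c_{e,p+1}+\sum_{i=1}^p\lambda_i\,(c_{e,i}-c_{e,p+1}).
\]

\begin{corollary}
A matroid problem with $p+1\geq3$ objectives has $\Oh(\Phi)$ extreme supported points.
If the above weights are in general position, these points and the weight set decomposition can be computed within the time bound of Theorem~\ref{thm:alg}, and within that of Corollary~\ref{cor:mst} for spanning trees.
\end{corollary}
\begin{proof}
Identify the weight set with the open simplex $\Lambda=\{\lambda>0\colon\sum_i\lambda_i<1\}$ in $\R^p$.
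Two bases have the same weight function if and only if they have the same image.
Hence the extreme supported points correspond to the regions that meet $\Lambda$, and the intersections form the decomposition.
Theorem~\ref{thm:size} gives the first claim.
Once $\Sub$ is known, a traversal of the regions yields their images in constant time per swap.
Whether a region meets $\Lambda$ is decided by a linear program of fixed dimension, in time linear in the number of its facets \citep{megiddo1984}.
Both steps take time $\Oh(N)$ in total.
\end{proof}

\section{Conclusion}
We determined the worst-case size $\Theta(m^pk^{p/3})$ of a solution of the multi-parametric matroid problem for $p\leq k\leq m^{c_p}$, and we gave an algorithm that is optimal in this range up to the factor $f(m)\log m$.
For all ranks, both the size bound and the running time improve on $m^{2p}$ by a power of $m$, and $\Oh(m^{p+1}\log m)$ independence tests suffice.

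Two questions remain open.
The first is whether $\Oh(m^pk^{p/3})$ holds for every rank.
Our proof needs a small rank in order to absorb the second term of Lemma~\ref{lem:incidence}.
The second is whether Lemma~\ref{lem:skew} holds with $\kappa=\Oh(k)$ for all matroids, which would extend the bound $\Oh(m^pk^p)$ beyond the representable case.

\begin{thebibliography}{99}

\bibitem[Agarwal et~al.(1998)]{agarwal1998}
Agarwal, P.K., Eppstein, D., Guibas, L.J., Henzinger, M.R., 1998. Parametric and kinetic minimum spanning trees. In: Proc.\ 39th FOCS, 596--605.

\bibitem[Alon and Kalai(1985)]{alon1985}
Alon, N., Kalai, G., 1985. A simple proof of the upper bound theorem. European J.\ Combin.\ 6, 211--214.

\bibitem[Alon et~al.(2005)]{alon2005}
Alon, N., Pach, J., Pinchasi, R., Radoi\v{c}i\'c, R., Sharir, M., 2005. Crossing patterns of semi-algebraic sets. J.\ Combin.\ Theory Ser.~A 111, 310--326.

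\bibitem[Ardila and Klivans(2006)]{ardila2006}
Ardila, F., Klivans, C.J., 2006. The Bergman complex of a matroid and phylogenetic trees. J.\ Combin.\ Theory Ser.~B 96, 38--49.

\bibitem[Bachtler et~al.(2026)]{bachtler2026}
Bachtler, O., Fritz, F., Ruzika, S., 2026. An adjacency-based algorithm for computing all extreme-supported non-dominated points of a bi-objective combinatorial optimisation problem. arXiv:2601.19615.

\bibitem[Clarkson(1993)]{clarkson1993}
Clarkson, K.L., 1993. A bound on local minima of arrangements that implies the upper bound theorem. Discrete Comput.\ Geom.\ 10, 427--433.

\bibitem[Clarkson(1995)]{clarkson1995}
Clarkson, K.L., 1995. Las Vegas algorithms for linear and integer programming when the dimension is small. J.\ ACM 42, 488--499.

\bibitem[Dey(1998)]{dey1998}
Dey, T.K., 1998. Improved bounds for planar $k$-sets and related problems. Discrete Comput.\ Geom.\ 19, 373--382.

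\bibitem[Eppstein(1994)]{eppstein1994}
Eppstein, D., 1994. Offline algorithms for dynamic minimum spanning tree problems. J.\ Algorithms 17, 237--250.

\bibitem[Eppstein(1998)]{eppstein1998}
Eppstein, D., 1998. Geometric lower bounds for parametric matroid optimization. Discrete Comput.\ Geom.\ 20, 463--476.

\bibitem[Eppstein(2023)]{eppstein2023}
Eppstein, D., 2023. A stronger lower bound on parametric minimum spanning trees. Algorithmica 85, 1738--1753.

\bibitem[Feichtner and Sturmfels(2005)]{feichtner2005}
Feichtner, E.M., Sturmfels, B., 2005. Matroid polytopes, nested sets and Bergman fans. Port.\ Math.\ 62, 437--468.

\bibitem[Fern\'andez-Baca et~al.(1996)]{fernandez1996}
Fern\'andez-Baca, D., Slutzki, G., Eppstein, D., 1996. Using sparsification for parametric minimum spanning tree problems. Nordic J.\ Comput.\ 3, 352--366.

\bibitem[Frankl(1982)]{frankl1982}
Frankl, P., 1982. An extremal problem for two families of sets. European J.\ Combin.\ 3, 125--127.

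\bibitem[Gusfield(1980)]{gusfield1980}
Gusfield, D., 1980. Bounds for the parametric minimum spanning tree problem. Congr.\ Numer.\ 26, 173--181.

\bibitem[Hausbrandt and Ruzika(2025)]{hausbrandt2025}
Hausbrandt, N., Ruzika, S., 2025. Multi-parametric matroids -- Applications to interdiction and weight set decomposition. arXiv:2503.08178.

\bibitem[K\H{o}v\'ari et~al.(1954)]{kovari1954}
K\H{o}v\'ari, T., S\'os, V.T., Tur\'an, P., 1954. On a problem of K.~Zarankiewicz. Colloq.\ Math.\ 3, 50--57.

\bibitem[Lov\'asz(1977)]{lovasz1977}
Lov\'asz, L., 1977. Flats in matroids and geometric graphs. In: Combinatorial Surveys, Academic Press, 45--86.

\bibitem[Matou\v{s}ek(1992)]{matousek1992}
Matou\v{s}ek, J., 1992. Efficient partition trees. Discrete Comput.\ Geom.\ 8, 315--334.

\bibitem[Megiddo(1984)]{megiddo1984}
Megiddo, N., 1984. Linear programming in linear time when the dimension is fixed. J.\ ACM 31, 114--127.

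\bibitem[Michini and Wang(2026)]{michini2026}
Michini, C., Wang, Y., 2026. Polyhedral structures for parametric linear programs. arXiv:2612.23316.

\bibitem[Nemesch et~al.(2025)]{nemesch2025}
Nemesch, L., Ruzika, S., Thielen, C., Wittmann, A., 2025. A survey of exact and approximation algorithms for linear-parametric optimization problems. arXiv:2501.11544.

\bibitem[Onn(2003)]{onn2003}
Onn, S., 2003. Convex matroid optimization. SIAM J.\ Discrete Math.\ 17, 249--253.

\bibitem[Oxley(2011)]{oxley2011}
Oxley, J., 2011. Matroid Theory, 2nd ed. Oxford University Press.

\bibitem[Seidel(1986)]{seidel1986}
Seidel, R., 1986. Constructing higher-dimensional convex hulls at logarithmic cost per face. In: Proc.\ 18th STOC, 404--413.

\bibitem[Seipp(2013)]{seipp2013}
Seipp, F., 2013. On Adjacency, Cardinality, and Partial Dominance in Discrete Multiple Objective Optimization. Ph.D.\ thesis, TU Kaiserslautern.

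\end{thebibliography}

\end{document}
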